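# Critical Points and Polynomial-Time Competitive Generalized Linear Regression under Square Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every smooth activation function, the Aggregating Algorithm competes with bounded generalized linear experts in $n$ dimensions with square-loss regret $O(n\ln T)$, but it has no polynomial bound on its running time. We study how the regret achievable in polynomial time depends on the critical points of the activation function. Let the objects, weights and labels be bounded, and let $m<\infty$ be the largest order of the first nonzero derivative on the relevant interval. We give a deterministic algorithm with regret $O(n^d\ln T)$ against arbitrary labels, where $d=1$ if $m=1$ and $d=\max(2,\lceil m/2\rceil)$ otherwise. Its running time is polynomial in $n$ and $T$ for a fixed activation function and norm bound. Suppose further that the critical points and critical values are interior. Under two average-case hardness assumptions, on Gaussian clustering and on noisy parities, we prove that the exponent $d$ is optimal for even $m$ and is within $1/2$ of optimal for odd $m\ge3$.

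**Keywords:** online prediction, square loss function, generalized linear models, critical points, computational lower bounds.

## 1 Introduction

Zhdanov and Vovk [20] proved that the Aggregating Algorithm (AA) has square-loss regret $O(n\ln T)$ against the experts $\sigma(\theta'x)$. Their proof uses only a bound on two derivatives of $\sigma$, so the result is the same for monotone and oscillating activation functions. Their implementation samples from a posterior distribution that may have many modes, and it comes with no bound on the number of iterations. This raises two questions. For which $\sigma$ can the guarantee be achieved in polynomial time? For the other $\sigma$, what can be achieved?

We answer these questions for bounded weights and smooth $\sigma$ with critical points of finite order. Regret logarithmic in $T$ is always achievable in polynomial time. Under our hardness assumptions, however, an interior critical point makes linear dependence on $n$ impossible. A nondegenerate extremum costs $n^2$, and a critical point of even order $m\ge4$ costs $n^{m/2}$. The number of oscillations has no effect on the exponent. For odd $m\ge3$ we fall short of matching bounds, by at most a factor of $\sqrt n$ apart from logarithms.

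The usual efficient approach approximates $\sigma$ uniformly by a polynomial [17, 14]. The degree then grows with the accuracy. For analytic $\sigma$ this gives regret $n^{O(\ln T)}$, or a power of $T$ when kernels are used. Other methods apply to monotone $\sigma$ and lose at least a constant factor in the loss [13, 15]. Without a bound on the weights, even a constant factor is cryptographically hard [10]. Efficient algorithms with logarithmic regret are known for logistic regression under the logarithmic loss [12, 9], which is convex in $\theta$. We know of no earlier polynomial-time bound $n^{O(1)}\ln T$ for a non-polynomial activation function with a critical point.

The closest classification concerns Gaussian objects and well-specified labels. There the complexity of efficient learning is described by the generative exponent of [7], and about $n$ examples suffice for $\sigma(z)=z^2$. Our setting has arbitrary objects and labels, and both the invariant and the answer are different.

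We borrow several tools: enumeration of the mistakes of a perceptron [4], online gradient boosting [5], matrix barriers [3], and weights resembling Lewis weights [6]. The link between tensor prediction, matrix unfolding and noisy parities is due to Barak and Moitra [2]. The main new ingredients are a local factorization of $\sigma(z)-\gamma$ and an online procedure whose cost for a product depends only on the dimension of its factors.

Section 2 states the results, and Section 3 applies them to examples. Section 4 derives the algorithm. Section 5 constructs hard data sets and proves the lower bounds, and Section 6 proves the upper bound.

## 2 Prediction Protocol and Loss Bounds

The horizon $T$ is known to Learner. Norms are Euclidean, and a prime denotes transposition.

**Protocol 1.** Online regression with bounded objects

> **for** $t=1,\dots,T$ **do**
> - Reality chooses $x_t\in\mathbb R^n$ with $\|x_t\|\le1$
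> - Learner chooses $\gamma_t\in[0,1]$
> - Reality chooses $y_t\in[0,1]$

Fix $B>0$ and a function $\sigma$ that is infinitely differentiable near $[-B,B]$ and maps this interval into $[0,1]$. The experts are the vectors $\theta$ with $\|\theta\|\le B$, and expert $\theta$ predicts $\xi_t^\theta=\sigma(\theta'x_t)$. The cumulative losses are $L_T=\sum_t(\gamma_t-y_t)^2$ and $L_T^\theta=\sum_t(\xi_t^\theta-y_t)^2$. With unlimited computation, Theorem 1 of [20] gives $L_T\le L_T^\theta+O(n\ln(1+T))$.

The *order* of a point $c$ is the least $k\ge1$ with $\sigma^{(k)}(c)\ne0$. Points of order at least 2 are *critical*. We assume that all points of $[-B,B]$ have finite order, as they do for every nonconstant analytic $\sigma$. By compactness there is a largest order $m$. Put

$$d=\begin{cases}1&\text{if }m=1,\\ \max(2,\lceil m/2\rceil)&\text{if }m\ge2.\end{cases}\tag{1}$$

**Theorem 1.** *There are a constant $C$, depending only on $\sigma$ and $B$, and a deterministic strategy for Learner that runs in time $(2nT)^C$ and guarantees*

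$$L_T\le L_T^\theta+Cn^d\ln(1+T)\tag{2}$$

*for all moves of Reality and all $\|\theta\|\le B$.*

Time is counted in arithmetic operations. Evaluating an elementary function counts as one operation, and so does the one-dimensional computation with $\sigma$ in Lemma 3 below. Finite precision is discussed at the end of Section 6.

The lower bounds rest on two assumptions. Call two sequences of distributions *indistinguishable* if no family of polynomial-size circuits tells them apart with advantage bounded away from zero. Real numbers are given to polynomially many bits.

**Assumption 1 (Gaussian clustering).** Let $s\in\mathbb R^n$ be a random unit vector. Let $X$ be standard Gaussian on $s^\perp$ and, independently, let $s'X=\pm\sqrt{1-n^{-2}}+N(0,n^{-2})$ with a fair sign. For every $\epsilon>0$, $\lceil n^{2-\epsilon}\rceil$ copies of $X$, independent given $s$, are indistinguishable from independent $N(0,I_n)$ vectors.

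This is a testing form of the conjecture of Davis, Díaz and Wang [8], at signal-to-noise ratio about $n^2$. It is supported by lower bounds for low-degree polynomials [16]. The known lattice attack [19] needs exponentially small noise.

**Assumption 2 (noisy parities).** For each $k\ge3$ there is $\eta<1/2$ with the following property. Let $s\in\{\pm1\}^n$ be uniform. An equation consists of $k$ random distinct indices and the sign $b=s_{i_1}\cdots s_{i_k}$, flipped with probability $\eta$. For every $\epsilon>0$, $\lceil n^{k/2-\epsilon}\rceil$ such equations, independent given $s$, are indistinguishable from equations with independent fair signs $b$.

This is the usual assumption on planted $k$-XOR; see [1, 2, 11].

Call an exponent $\rho$ *attainable* if some randomized strategy, running in time polynomial in $n$ and $T$, satisfies $\mathbb EL_T\le L_T^\theta+Cn^\rho\ln^C(1+T)$ for a constant $C$, every fixed data sequence and every $\|\theta\|\le B$. Let $\rho^*$ be the infimum of the attainable exponents. Call a point $c$ *interior* if $|c|<B$ and $0<\sigma(c)<1$.

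**Theorem 2.** *Let $c$ be an interior critical point of order $k$.*

*(a) If $k$ is even and Assumption 1 holds, then $\rho^*\ge2$.*

*(b) If $k\ge3$ and Assumption 2 holds, then $\rho^*\ge k/2$.*

We will also check the standard fact that $\rho^*\ge1$ when $m=1$. Together these results give the following classification.

**Corollary 1.** *Suppose that all critical points in $[-B,B]$ are interior and that both assumptions hold. Then $\lceil\rho^*\rceil=d$. More precisely:*

| Activation function on $[-B,B]$ | Best exponent |
|---|---|
| $m=1$ | $\rho^*=1$ |
| not monotone, $m\le4$ | $\rho^*=2$ |
| $m\ge4$ even | $\rho^*=m/2$ |
| $m\ge3$ odd | $m/2\le\rho^*\le(m+1)/2$ |

In particular, the regret of the AA is achievable in polynomial time exactly when there are no critical points. If there is one, no polynomial-time sampler can compute the predictions of the algorithm of [20] with expected error $1/T$ on all data sequences, because that would make the exponent 1 attainable.

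Theorem 1 also applies in the batch setting. Averaging the $T$ online predictors gives expected excess risk $O(n^d\ln(1+T)/T)$ under any distribution of the examples.

## 3 Examples of Activation Functions and Their Exponents

Each function below is rescaled affinely so that it maps $[-B,B]$ into $(0,1)$. This does not change the order of any point. Lower bounds above 1 use the assumptions of Section 2.

### 3.1 Logistic, Probit and Complementary Log-Log Regression

These functions have positive derivative, so $m=1$. This is the simplest case of Theorem 1, and the regret $O(n\ln T)$ has the same order as in [20].

### 3.2 GELU and SiLU

The GELU function $z\Phi(z)$, where $\Phi$ is the normal distribution function, has one critical point. It has order 2 and lies at $z\approx-0.752$. The SiLU function $z/(1+e^{-z})$ has one critical point, of order 2, at $z\approx-1.278$.

**Corollary 2.** *For GELU, $\rho^*=1$ if $B\le0.75$, and under Assumption 1, $\rho^*=2$ if $B\ge0.76$. The same holds for SiLU with the thresholds $1.27$ and $1.28$.*

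### 3.3 Periodic Functions and Powers

For $\cos z$ we have $m=2$, and $\rho^*=2$ for every $B$. For $z^2,z^4,z^6,z^8$ the exponents are $2,2,3,4$. Thus linear regression on all quadratic monomials has the best possible exponent for $z^2$. For $z^4$, regression on all quartic monomials gives the exponent 4, whereas Theorem 1 gives 2. For $z^3$ we obtain only $3/2\le\rho^*\le2$.

## 4 Derivation of the Prediction Algorithm

Put $r_t=y_t-\gamma_t$ and $\Delta_t=\xi_t^\theta-\gamma_t$. Then

$$L_T-L_T^\theta=\sum_t(2r_t\Delta_t-\Delta_t^2).\tag{3}$$

The negative term can pay for an error of $\Delta_t^2/4$ in describing $\Delta_t$. We therefore approximate $\sigma$ with an error that vanishes where the expert agrees with Learner. Polynomials of fixed degree suffice for this, however large $T$ is. The three lemmas of this section are proved in Section 6.

### 4.1 Hints

We first locate $\theta'x_t$ to a constant accuracy $\delta$. A *list* is a sequence of at most $F=\lceil B^2/\delta^2\rceil$ pairs $(\tau,\varepsilon)\in\{1,\dots,T\}\times\{\pm1\}$, with repetitions allowed. There are at most $(2T+1)^F$ lists. The *hint* $\zeta_t$ of a list is the number $\delta\sum\varepsilon x_\tau'x_t$, summed over its pairs with $\tau\le t$ and clipped to $[-B,B]$.

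**Lemma 1.** *For every $\|\theta\|\le B$ and all $x_1,\dots,x_T$, some list has $|\zeta_t-\theta'x_t|\le\delta$ for all $t$.*

### 4.2 The Corrector

The next procedure receives vectors $\alpha_t,\beta_t\in\mathbb R^N$ and $\phi_t\in\mathbb R^D$ of norm at most 1. It outputs a number $f_t$ and then receives $r_t\in[-1,1]$. It has a parameter $\nu\in[0,1/2]$.

**Algorithm 1.** Corrector

> Set $A_1:=A_2:=I_N$ and $M:=0\in\mathbb R^{ND\times N}$. At each step:
>
> 1. Read $\alpha,\beta,\phi$. Put $v:=\alpha\otimes\phi$, $H:=A_1\otimes I_D$ and $\Sigma:=A_2-M'H^{-1}M$. Put $l_1:=\alpha'A_1^{-1}\alpha$ and $l_2:=\beta'\Sigma^{-1}\beta$.
> 2. If $l_1\le1/4$ and $l_2\le1/32$, the step is *regular*. Let $\omega$ be the least number in $[1/T,1]$ with $\omega^\nu\ge4l_1$ and $\omega^{1-\nu}\ge32l_2$. Output $f:=2v'H^{-1}M\Sigma^{-1}\beta$, clipped to $[-1/8,1/8]$. Read $r$ and add $rv\beta'$ to $M$.
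> 3. Otherwise put $\omega:=1$, output $f:=0$, and read $r$.
> 4. Add $\omega^{1-\nu}\alpha\alpha'$ to $A_1$ and $\omega^\nu\beta\beta'$ to $A_2$.

**Lemma 2.** *The matrix $\Sigma$ stays positive definite, and $\Omega=\sum_t\omega_t$ satisfies*

$$\Omega\le1+256N\ln(1+T)+128\sum_t(r_tf_t-f_t^2).\tag{4}$$

*Suppose that $\|U\|,\|W\|\le\Gamma$ and that, for some real numbers $\Delta_t$, we have $|U'\alpha_t|\le\Gamma|\Delta_t|^\nu$ and $|U'\beta_t|\le\Gamma|\Delta_t|^{1-\nu}$ for all $t$ (with $0^0=1$). Then, with $S=\sum_t\Delta_t^2$,*

$$\sum_tr_t(W'\phi_t)(U'\alpha_t)(U'\beta_t)\le2\Gamma^3\sqrt{(1+\Omega)(1+S)}.\tag{5}$$

So a large correlation on the left of (5) forces the corrections $f_t$ to be useful. The products lie in a space of dimension $N^2D$, but only $N$ appears in (4).

### 4.3 Local Factorization

The next lemma brings $\Delta_t$ into the form that the corrector needs.

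**Lemma 3.** *There are $\delta>0$, $\Gamma\ge1$, $K$ and $\nu_1,\dots,\nu_K\in[0,1/2]$, depending only on $\sigma$ and $B$, with the following property. For every $\zeta\in[-B,B]$ and $\gamma\in[0,1]$ there are polynomials $p_i,q_i$ of degree at most $d$ and $h_i$ of degree at most $m+1$, with coefficients bounded by $\Gamma$, such that whenever $|z-\zeta|\le\delta$, the number $\Delta=\sigma(z)-\gamma$ satisfies*

$$\Big|\Delta-\sum_{i=1}^Kh_i(z)p_i(z)q_i(z)\Big|\le\frac{\Delta^2}4,\qquad|p_i(z)|\le\Gamma|\Delta|^{\nu_i},\qquad|q_i(z)|\le\Gamma|\Delta|^{1-\nu_i}.\tag{6}$$

The number 2 in (1) comes from extrema. Near an extremum, $\Delta$ contains a factor $(z-z_1)(z-z_2)$. Either linear factor can be large while $\Delta$ vanishes, so the two must be kept together.

### 4.4 The Strategy

Put $\Gamma_0=\Gamma\sqrt{m+2}$ and $\Gamma_1=\Gamma_0\sqrt{m+2}\,\max(1,B)^{m+1}$. For a polynomial $P(z)=\sum_{l\le j}P_lz^l$ define

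$$[P,x]_j=\Gamma_0^{-1}\big(P_0,\;P_1x,\;P_2x^{\otimes2},\dots,P_jx^{\otimes j}\big).$$

For the polynomials of Lemma 3 and $\|x\|\le1$, these vectors have norm at most 1. Let $c_1=1/(576K^2\Gamma_1^6)$ and $J=\lceil c_1^{-1}\ln T\rceil$. For every list, every stage $j\le J$ and every $i\le K$, we keep a separate corrector with parameter $\nu_i$.

**Algorithm 2.** Learner's strategy at step $t$

> 1. Read $x_t$. For every list, compute $\zeta_t$, put $\gamma_t^0:=1/2$, and do the following for $j=1,\dots,J$:
>    - take the polynomials of Lemma 3 for $(\zeta_t,\gamma_t^{j-1})$;
>    - give $\alpha=[p_i,x_t]_d$, $\beta=[q_i,x_t]_d$ and $\phi=[h_i,x_t]_{m+1}$ to corrector $i$ of stage $j$, and receive $f_t^i$;
>    - put $\gamma_t^j:=\gamma_t^{j-1}+\frac1K\sum_if_t^i$, clipped to $[0,1]$.
> 2. Merge the predictions $\gamma_t^J$ of all the lists by the AA with uniform initial weights, and output the result.
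> 3. Read $y_t$, and give $r=y_t-\gamma_t^{j-1}$ to the correctors of stage $j$.

## 5 Hard Data Sets: Proof of Theorem 2

Both assumptions concern $Q$ samples that come either from a *planted* distribution, with hidden parameter $s$, or from a *null* distribution. We turn each sample into an object $x\in\mathbb R^{n+1}$, $\|x\|\le1$, and a sign $g$ that is hidden from Learner. We also choose a number $p$, bounded away from 0 and 1, and a number $\mu\to0$ with $1/\mu\le n^{O(1)}$.

### 5.1 From Regret to Testing

Write $h^2(P_+,P_-)=\int(\sqrt{P_+}-\sqrt{P_-})^2$ for the squared Hellinger distance.

**Lemma 4.** *Suppose that, for a constant $c_0>0$:*

*(N) under the null distribution the pairs $(x,g)$ are independent, $g$ is a fair sign, and the laws of $x$ given $g=1$ and given $g=-1$ have $h^2=o(1)$;*

*(P) under the planted distribution there is $\theta=\theta(s)$, $\|\theta\|\le B$, with*

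$$\mathbb E\Big(\frac{\sigma(\theta'x)-p}{\mu}-g\Big)^2\le1-c_0+o(1).$$

*Then a polynomial-time strategy whose expected regret is $o(Q)$ on every polynomial horizon yields a test with advantage $c_0/8-o(1)$.*

*Proof.* The Bernoulli laws with means $p\pm\mu$ have $h^2\le C_0\mu^2$ for a constant $C_0$. Put $\kappa=c_0/(2C_0)$ and $\Lambda=\lfloor\kappa/\mu^2\rfloor$. Present each object $\Lambda$ times in a row, with independent Bernoulli labels of mean $p+g\mu$. Thus $T=Q\Lambda$ is polynomial in $n$. Let $g_t$ be the sign in force at step $t$, and let $u_t$ be $(\gamma_t-p)/\mu$ clipped to $[-1,1]$. The test computes

$$Z=\frac1T\sum_t(u_t-g_t)^2\in[0,4]$$

and accepts with probability $Z/4$.

Under the null distribution, let $P_\pm$ be the laws of Learner's information $\mathcal F_t$ given $g_t=\pm1$. Earlier blocks are independent of $g_t$, and $h^2$ is subadditive over independent components. Hence

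$$\mathbb E\big(\mathbb E[g_t\mid\mathcal F_t]\big)^2=\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le h^2(P_+,P_-)\le C_0\kappa+o(1).$$

Therefore $\mathbb EZ\ge1-c_0/2-o(1)$.

Under the planted distribution, the expected regret does not change if each label is replaced by its mean $p+g_t\mu$. Clipping only decreases the distance to that mean. So

$$\mathbb EZ\le1-c_0+o(1)+\frac{o(Q)}{T\mu^2}=1-c_0+o(1),$$

since $T\mu^2\sim\kappa Q$. ∎

Now let $c$ be an interior critical point of order $k$. Write

$$\sigma(c+w)=\sigma(c)+Aw^k+O(|w|^{k+1}),\qquad A\ne0,$$

and let $\varsigma$ be the sign of $A$. Fix a rational $\beta$ with $|c|/B<\beta<1$. The numbers $p$ and $\mu$ below are built into the circuit. Rounding all numbers to sufficiently many bits changes the expectations above by $o(1)$.

### 5.2 An Extremum

Let $k$ be even. Given a sample $X$ from Assumption 1, draw a fair sign $g$ and put

$$x=\big(\beta,\;(1+\varsigma g\varepsilon)X/n\big),\qquad\varepsilon=n^{-2/3}.$$

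If $\|x\|>1$, replace $x$ by $(\beta,0)$. Under the null distribution, the two laws of $(1+\varsigma g\varepsilon)X$ have $h^2=O(n\varepsilon^2)=o(1)$. The object $x$ is a function of this vector, so (N) holds.

In the planted case take $\theta=(c/\beta,\;s/n)$, which has norm at most $B$ for large $n$, and put $\lambda=n^{-2}$. Except with probability $n^{-\omega(1)}$, no replacement occurs and $|s'X|=1+O(n^{-1}\ln n)$. Then $\theta'x=c+\lambda(1+\varsigma g\varepsilon)s'X$, and because $k$ is even,

$$\sigma(\theta'x)=\sigma(c)+A\lambda^k\big(1+k\varsigma g\varepsilon+O(\varepsilon^2+n^{-1}\ln n)\big).$$

Choose $p=\sigma(c)+A\lambda^k$ and $\mu=k|A|\lambda^k\varepsilon$. Then $(\sigma(\theta'x)-p)/\mu=g+o(1)$. The exceptional event contributes $o(1)$ to the expectation, because $1/\mu$ is polynomial. So (P) holds with $c_0=1$.

If some $\rho<2$ were attainable, take $Q=\lceil n^{2-\epsilon}\rceil$ with $\rho<2-\epsilon$. The regret would be $o(Q)$, and Lemma 4 would contradict Assumption 1. This proves (a).

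### 5.3 A Critical Point of Higher Order

Let $k\ge3$. Given an equation $(i_1,\dots,i_k,b)$, draw fair signs $\varepsilon_1,\dots,\varepsilon_k$ and put

$$x=\Big(\beta,\;n^{-1/2}\sum_j\varepsilon_je_{i_j}\Big),\qquad g=\varsigma\,b\prod_j\varepsilon_j,$$

where $e_i$ are the coordinate vectors. For large $n$ we have $\|x\|\le1$. Under the null distribution $g$ is independent of $x$, so (N) holds.

In the planted case take $\theta=(c/\beta,\;s/n)$, which again has norm at most $B$ for large $n$. Then $\theta'x=c+n^{-3/2}V$, where $V=\sum_j\varepsilon_js_{i_j}$. Choose $p=\sigma(c)$ and $\mu=G|A|n^{-3k/2}$ for a constant $G$. Then

$$\frac{\sigma(\theta'x)-p}{\mu}=\frac{\varsigma V^k}{G}+o(1).$$

Only the multilinear term of $V^k$ is correlated with $\prod_j\varepsilon_j$, so $\mathbb E[\varsigma V^kg]=(1-2\eta)k!$. The expectation in (P) is therefore at most

$$1-\frac{2(1-2\eta)k!}{G}+\frac{k^{2k}}{G^2}+o(1).$$

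For large $G$ this gives (P) with some $c_0>0$. Lemma 4 with $Q=\lceil n^{k/2-\epsilon}\rceil$ proves (b). ∎

Finally, let $m=1$. Use $n$ blocks with objects $e_1,\dots,e_n$ and independent fair signs $g_i$. Take $p=\sigma(0)\in(0,1)$, $\mu=|\sigma^{(1)}(0)|/n$ and $\theta_i=\varsigma g_i/n$, where $\varsigma$ is the sign of $\sigma^{(1)}(0)$. Both computations in the proof of Lemma 4 apply to this single distribution, with $c_0=1$. Hence every strategy has expected regret $\Omega(n)$, and $\rho^*\ge1$.

## 6 Proof of Theorem 1

### 6.1 Proof of Lemma 1

Start with $w=0$ and go through $t=1,\dots,T$. While $|(\theta-w)'x_t|>\delta$, let $\varepsilon$ be the sign of $(\theta-w)'x_t$, add $\delta\varepsilon x_t$ to $w$, and record the pair $(t,\varepsilon)$. Each update decreases $\|\theta-w\|^2$ by more than $\delta^2$, so there are at most $F$ updates. The recorded list has the required property, since clipping does not increase the error. ∎

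### 6.2 Proof of Lemma 2

We use the potential $\Psi=\ln\det A_1+\ln\det\Sigma$. We show by induction that $\Sigma$ stays positive definite and that each step increases $\Psi$ by at least

$$\frac{\omega-1/T}{128}-rf+f^2.\tag{7}$$

A subscript $+$ marks values after the step.

At a step that is not regular, $M$ is unchanged and $H$ increases, so $\Sigma_+\succeq\Sigma+\beta\beta'$. Thus $\Psi$ increases by at least $\ln(1+l_1)+\ln(1+l_2)\ge\ln(33/32)$, which implies (7).

Consider a regular step. Put $\lambda=\omega^{1-\nu}$, $\mu=\omega^\nu$ and $g=M'H^{-1}v$. Since $\|\phi\|\le1$, we have $H_+\succeq H+\lambda vv'$ and $v'H^{-1}v\le l_1$. Fix $w\in\mathbb R^N$ and write $a=g'w$, $b=\beta'w$. The variational formula for a Schur complement gives

$$w'\Sigma_+w\ge w'A_2w+\mu b^2+\min_q\big[q'Hq-2q'Mw+\lambda(v'q)^2-2rb\,v'q\big].$$

Substitute $q=H^{-1}Mw+\tilde q$, and put $\varrho=\tilde q'H\tilde q$ and $s=v'\tilde q$. Then $s^2\le l_1\varrho$, and the bracket equals

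$$-w'M'H^{-1}Mw+\varrho+\lambda(a+s)^2-2rb(a+s).$$

We have $2|bs|\le\varrho/2+2l_1b^2$ and $\lambda(a+s)^2\ge\lambda a^2/2-\lambda s^2\ge\lambda a^2/2-\varrho/4$. Since $2l_1\le\mu/2$, it follows that

$$\Sigma_+\succeq\Sigma+E,\qquad E=\frac\lambda2gg'-r(g\beta'+\beta g')+\frac\mu2\beta\beta'.$$

Now $E\succeq-(2/\lambda)\beta\beta'$ and $2l_2/\lambda\le1/16$, so $\Sigma+E$ is positive definite.

Put $l_g=g'\Sigma^{-1}g$, $\kappa=g'\Sigma^{-1}\beta$ and $\chi=\mu l_2/2\le1/64$. The determinant formula for a rank-two update gives

$$\frac{\det(\Sigma+E)}{\det\Sigma}=1+\frac\lambda2l_g-2r\kappa+\chi+\Big(\frac{\lambda\mu}4-r^2\Big)(l_gl_2-\kappa^2).$$

Using $\kappa^2\le l_gl_2$, $r^2\le1$ and $\lambda/2\ge16l_2$, we see that this is at least

$$1-2r\kappa+16\kappa^2+\chi\ \ge\ 1-rf+4f^2+\chi.$$

The last inequality holds because $f$ is $2\kappa$ clipped to $[-1/8,1/8]$, an interval that contains the minimizer of $u\mapsto4u^2-ru$.

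The number $x=-rf+4f^2+\chi$ satisfies $x\ge-1/16$ and $x^2\le(\frac32|f|+\chi)^2\le3f^2+4\chi^2$. From $\ln(1+x)\ge x-x^2$ we conclude that $\Psi$ increases by at least

$$\ln(1+\lambda l_1)+\frac{\mu l_2}4-rf+f^2.$$

If $\omega=1/T$, this implies (7). Otherwise the minimality of $\omega$ forces $\mu=4l_1$ or $\lambda=32l_2$. In the first case $\ln(1+\lambda l_1)=\ln(1+\omega/4)\ge\omega/8$. In the second, $\mu l_2/4=\omega/128$. This proves (7).

Initially $\Psi=0$. At the end $\Psi\le2N\ln(1+T)$, because $A_1\preceq(1+T)I$ and $\Sigma\preceq A_2\preceq(1+T)I$. Summing (7) gives (4).

To prove (5), consider the final matrices. The regular steps contribute $(U\otimes W)'MU$. Since $M'H^{-1}M\preceq A_2$, the Cauchy–Schwarz inequality bounds this by $\|W\|\sqrt{U'A_1U}\sqrt{U'A_2U}$. By Hölder's inequality,

$$U'A_1U\le\Gamma^2\Big(1+\sum_t\omega_t^{1-\nu}|\Delta_t|^{2\nu}\Big)\le\Gamma^2(1+\Omega)^{1-\nu}(1+S)^\nu.$$

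In the same way, $U'A_2U\le\Gamma^2(1+\Omega)^\nu(1+S)^{1-\nu}$. So the regular steps contribute at most $\Gamma^3\sqrt{(1+\Omega)(1+S)}$. Every other step contributes at most $\Gamma^3|\Delta_t|$, and there are at most $\Omega$ such steps. Their total is at most $\Gamma^3\sqrt{\Omega S}$. ∎

### 6.3 Proof of Lemma 3

Near a point $c$ of order $k$ we have $\sigma(z)-\sigma(c)=(z-c)^kG(z)$ with $G$ smooth and $G(c)\ne0$. Put $\psi(z)=(z-c)|G(z)|^{1/k}$. Then

$$\sigma(z)=\sigma(c)\pm\psi(z)^k,$$

and $\psi$ is smooth with positive derivative on a compact interval $O_c$ around $c$. Choose $O_c$ so that $\psi(O_c)$ is symmetric about 0. The interiors of finitely many such intervals cover $[-B,B]$. For small $\delta$, every window $[\zeta-\delta,\zeta+\delta]$ lies in one of them. Constants $C$ in this proof do not depend on $\delta$, $\zeta$, $\gamma$ or $z$.

Let $z_1$ be a point of the window at which $\sigma$ is closest to $\gamma$. Write $\Delta=\Delta_0+\Delta_1$, where $\Delta_0=\sigma(z_1)-\gamma$ and $\Delta_1=\sigma(z)-\sigma(z_1)$. The image of the window is an interval, so $\Delta_0\Delta_1\ge0$. Hence $|\Delta_0|,|\Delta_1|\le|\Delta|$. We represent $\Delta_0$ by $h=p=1$, $q=\Delta_0$ and $\nu=0$. It remains to treat $\Delta_1$. Put $w=\psi(z_1)$.

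**Odd $k$.** Put $u=z-z_1$. Then $\psi(z)-w=ug(z)$, where $g(z)=\int_0^1\psi^{(1)}(z_1+\tau u)\,d\tau$. The function $g$ is bounded away from zero, and each of its derivatives is bounded uniformly in $z_1$. We have

$$\Delta_1=\pm\sum_{i=1}^k\binom ki w^{k-i}u^ig(z)^i.$$

The polynomial $((w+v)^k-w^k)/v=k\int_0^1(w+\tau v)^{k-1}d\tau$ in $(w,v)$ is homogeneous of degree $k-1$ and positive away from the origin. Consequently

$$|w^{k-i}u^i|\le C|\Delta_1|\qquad(1\le i\le k).$$

For the $i$th term put $\tilde u=|w|^{(k-i)/i}u$, and take

$$p=\tilde u^{\lfloor i/2\rfloor},\qquad q=\tilde u^{\lceil i/2\rceil},\qquad\nu=\lfloor i/2\rfloor/i.$$

These polynomials have degree at most $d$ and satisfy the last two inequalities in (6).

Let $h$ be $\pm\binom ki$ times the Taylor polynomial of $g^i$ at $z_1$ of degree $k$, with the sign of the term. The Taylor error is at most $C|u|^{k+1}\le C\delta|\Delta_1|$. So the error in the whole term is at most $C\delta\Delta_1^2$.

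**Even $k=2j$.** Put $z_2=\psi^{-1}(-w)$, $u_1=z-z_1$, $u_2=z-z_2$ and $u=u_1u_2$. Then $\psi(z)^2-w^2=ug(z)$, where $g$ is a product of two difference quotients of $\psi$. Again $g$ is bounded away from zero and has uniformly bounded derivatives on $O_c$. Now

$$\Delta_1=\pm\sum_{i=1}^j\binom ji w^{2j-2i}u^ig(z)^i.$$

For $X,Y\ge0$ we have $|X^j-Y^j|\ge|X-Y|\max(X,Y)^{j-1}$, and $\max(X,Y)$ is at least both $Y$ and $|X-Y|$. Taking $X=\psi(z)^2$ and $Y=w^2$ gives

$$|w^{2j-2i}u^i|\le C|\Delta_1|\qquad(1\le i\le j).\tag{8}$$

We factor $w^{2j-2i}u^i$ as follows.

- If $i=1$, take $p=1$, $q=w^{2j-2}u$ and $\nu=0$.
- If $i$ is even, take $p=q=w^{j-i}u^{i/2}$ and $\nu=1/2$.
- If $i\ge3$ is odd, take $p=w^{j-i}u^{(i-1)/2}u_1$, $q=w^{j-i}u^{(i-1)/2}u_2$ and $\nu=1/2$.

The degrees are at most $\max(2,j)\le d$. In the first two cases, the required bounds on $p$ and $q$ follow directly from (8). In the third case,

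$$u_1^2+u_2^2=2u+(z_1-z_2)^2\le2|u|+Cw^2.$$

So (8) for the indices $i$ and $i-1$ gives $p^2,q^2\le C|\Delta_1|$.

Let $h$ be $\pm\binom ji$ times the Hermite interpolant of $g^i$ at $z_1$ and $z_2$, each node taken $j+1$ times. Its degree is at most $k+1$. Its coefficients are bounded, by Newton's formula, because divided differences are bounded in terms of derivatives. The interpolation error is at most $C|u|^{j+1}\le C\delta|\Delta_1|$, by (8) and $|u|\le C\delta$. So the error in the whole term is again at most $C\delta\Delta_1^2$.

In both cases there are at most $m+1$ terms. Choose $\delta$ so small that their total error is at most $\Delta^2/4$. Only finitely many values of $\nu$ occur. List each of them $m+1$ times, and fill the unused places with zero polynomials. ∎

### 6.4 Completion of the Proof

Fix $\theta$ and the list given by Lemma 1. Let $R_j$ be the regret of the predictions $\gamma_t^j$ of this list against $\theta$. Consider stage $j$, and put $r_t=y_t-\gamma_t^{j-1}$, $\Delta_t=\xi_t^\theta-\gamma_t^{j-1}$ and $S=\sum_t\Delta_t^2$. Define

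$$U=\Gamma_0(1,\theta,\dots,\theta^{\otimes d}),\qquad W=\Gamma_0(1,\theta,\dots,\theta^{\otimes(m+1)}).$$

Both vectors have norm at most $\Gamma_1$. We have $U'[P,x]_d=P(\theta'x)$, and similarly for $W$. The dimension of $U$ is $N\le(d+1)n^d$.

By (6), Lemma 2 applies to each corrector with the constant $\Gamma_1$. Let $\Omega_i$ be the value of $\Omega$ for corrector $i$. Then (3), (6) and (5) give

$$R_{j-1}\le4\Gamma_1^3\sum_{i=1}^K\sqrt{(1+\Omega_i)(1+S)}-\frac S2\le9K\Gamma_1^6\sum_{i=1}^K(1+\Omega_i),\tag{9}$$

where the second step uses $4\Gamma_1^3\sqrt{ab}\le8K\Gamma_1^6a+b/(2K)$.

Clipping to $[0,1]$ does not increase the loss. By the convexity of the square, and then by (4),

$$R_j\le R_{j-1}-\frac2K\sum_i\sum_t\big(r_tf_t^i-(f_t^i)^2\big)\le R_{j-1}-\frac1{64K}\sum_i(1+\Omega_i)+4N\ln(1+T)+1.$$

Combining this with (9), we obtain

$$R_j\le(1-c_1)R_{j-1}+4N\ln(1+T)+1.$$

Since $R_0\le T$, the choice of $J$ gives $R_J\le1+c_1^{-1}(4N\ln(1+T)+1)$.

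For predictions and outcomes in $[0,1]$, the AA with uniform weights loses at most half the logarithm of the number of experts more than the best of them [18]. Merging the lists therefore adds at most $\frac F2\ln(2T+1)$ to the loss. This proves (2).

There are at most $(2T+1)^FJK$ correctors, and each works with matrices of size $n^{O(m)}$. The running time is therefore polynomial, and the proof is complete. ∎

**Remark.** The algorithm needs only inverse-polynomial precision. Errors in the coefficients of Lemma 3 are absorbed by applying Lemma 2 with $|\Delta_t|+1/T$ in place of $\Delta_t$. Rounding the predictions costs $O(1)$ per stage, and rounding $\lambda$ and $\mu$ up to powers of 2 changes only the constants.
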